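# Sharp limits of three-way marginals for discrete latent tree models

Claude

*Autonomous unpublished manuscript*

Spectral algorithms for discrete latent tree models read the data through marginal tables of at most three variables, and their error bounds diverge as the model approaches singularity. We ask how well these tables determine the observed distribution when no separation is assumed. For two-state latent variables, we prove that the total variation distance between two models is at most an absolute constant times the sum of the total variation distances between their three-way marginals. The two trees may differ, the observed variables may have any finite numbers of states, and the parameters are unrestricted. With $n$ observed variables, an error in the three-way tables is therefore amplified by at most $O(n^3)$. An example shows that the order $n^3$ cannot be improved, even with tables of any larger fixed order.

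For two-state latent variables, the inequality gives a finite sample bound in total variation that involves no singular values or probability gaps. For three-state latent variables and every $n\ge4$, we show that no estimator based on tables of $n-1$ variables is uniformly consistent in total variation, even on a known tree with positive matrices of full rank.

AMS 2000 subject classifications: Primary 62H05; secondary 62H17, 60E15.

Keywords and phrases: Latent variables, Lower bounds, Marginal tables, Spectral methods, Total variation.

## 1. INTRODUCTION

The motivation for this work comes from topic discovery in text, where words are observed and topics are latent variables arranged in a tree. Such latent tree models [3, 12] can have thousands of observed variables, so it is attractive to learn them from small marginal tables. Wang, Guo, Hao and Zhang [11] (2017) recover the tree from two-way tables. When the latent variables have two states, they also recover the parameters from three-way tables, allowing the observed variables to have different numbers of states. Their bound on the parameter error is proportional to $\theta_*^{-7}\phi_*^{-2}$, where $\theta_*$ is a smallest nonzero gap between conditional probabilities and $\phi_*$ is the smallest variance of a latent variable.

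Some dependence on separation is unavoidable for the parameters, since singular models are not identifiable. The observed distribution has no such obstruction. This paper asks whether the dependence can be removed for the observed distribution, at what cost in the number $n$ of observed variables, and whether the restriction to two latent states is essential.

Earlier results on this question fall into two groups. The first concerns general conditional probability matrices. Chang [2] (1996) proves that triples identify nonsingular models, and Mossel and Roch [8] (2006) give a learning algorithm under quantitative nonsingularity. When all variables are binary, Cryan, Goldberg and Goldberg [5] (2001) learn the distribution in polynomial time without that assumption, and Zwiernik and Smith [13] (2012) describe its moments by tree cumulants.

The second group seeks linear inequalities between global and local errors. It concerns Ising models without external fields, where all variables are binary and uniform. Suppose that the pairwise leaf correlations of two such models differ by at most $\epsilon$. Bresler and Karzand [1] (2020) bound the total variation distance by $n2^n\epsilon$. Choo, Dagan, Daskalakis and Kandiros [4] (2023) obtain $2n^2\epsilon$ for a common tree and $O(Dn^5\epsilon)$ for different trees, where $D$ is the smaller diameter. To our knowledge, these are the best published inequalities of this kind.

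We prove that, for arbitrary models with two-state latent variables, total variation is subadditive over triples up to an absolute constant. For Ising models on different trees, this improves $O(Dn^5\epsilon)$ to $O(n^3\epsilon)$. It also removes the symmetry assumption and the restriction to binary observations. We then construct examples showing that the result is sharp in four respects:

- The order $n^3$ is attained.
- Triples cannot be replaced by pairs.
- Total variation cannot be replaced by squared Hellinger distance or Kullback–Leibler divergence.
- Two latent states cannot be replaced by three, even if all proper marginals are used.

Section 2 fixes the notation. Section 3 states the subadditivity inequality and its finite sample consequence. Section 4 gives the lower bounds, and Section 5 summarizes the results. The proofs are in the Appendix.

## 2. PRELIMINARIES

Let $V$ be a set of $n$ observed variables, each with between $2$ and $d_{max}<\infty$ states. Consider a tree on $V\cup H$, where $H$ is a set of latent variables and every observed variable $a$ is a leaf adjacent to a latent variable $h_a$. A latent tree model is specified by a root distribution and a conditional probability matrix on each edge. We write $\mathcal M_r$ for the set of all observed distributions of such models with $r$-state latent variables, over all trees and all parameters. Latent degrees are unrestricted, so these classes are closed under marginalization.

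The assumptions of [11] are the following.

(A1) No latent vertex has degree below three.

(A2) Adjacent variables are dependent, but not perfectly so.

(A3) All latent variables have $r$ states.

(A4) The joint probability matrix of any two distinct variables has rank $r$.

Our upper bounds use only (A3), with $r=2$.

For an array $\nu$, let $\|\nu\|$ be the sum of the absolute values of its entries. Thus $\|P-Q\|$ is twice the total variation distance. For $A\subset V$, let $P_A$ be the marginal distribution of $x_A$, and put $A^c=V\setminus A$. We omit braces around singletons. For disjoint $A,B\subset V$, define the covariance array

$$C_{A,B}=P_{A\cup B}-P_A\otimes P_B .$$

Replacing a subscript by a function means summing against that function. For example, if $g$ is a function of $x_B$, then $C_{A,g}(x_A)=\sum_{x_B}C_{A,B}(x_A,x_B)g(x_B)$, and $C_{f,g}=\mathrm{Cov}(f,g)$. A superscript indicates the distribution when necessary. The positive and negative parts of a number $x$ are $x_+$ and $x_-$.

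Call a model with two-state latent variables *regular* if all its parameters are positive and every edge matrix has rank two. For $n\ge3$, every member of $\mathcal M_2$ is a limit of regular models in which all latent degrees equal three. To see this, delete latent leaves, suppress vertices of degree two, split vertices of large degree by identity edges, and perturb the parameters. In a regular model, we label the latent states by $0,1$ so that every edge between latent variables has positive determinant. This can be done successively from a root.

## 3. UPPER BOUNDS FOR MODELS WITH TWO-STATE LATENT VARIABLES

### 3.1 An inequality for covariance minors

If a two-state latent variable separates $A$ from $B$, then $C_{A,B}$ has rank at most one. To compare models on different trees, we need to know how far $C_{A,B}$ can be from rank one for arbitrary $A$ and $B$. The following theorem bounds this defect using only pairwise tables. Its proof is given in Appendix A.1.

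**Theorem 3.1.** *Let $P\in\mathcal M_2$, let $A,B\subset V$ be disjoint and nonempty, and let $a\in A$ and $b\in A^c$. For functions $f$ of $x_a$ and $g$ of $x_b$, and for $A'\subset A$, $B'\subset A^c$, put*

$$\Gamma_{A',B'}=C_{f,g}\,C_{A',B'}-C_{A',g}\otimes C_{f,B'} .$$

*Then*

$$\|\Gamma_{A,B}\|\le\sum_{a'\in A}\sum_{b'\in B}\|\Gamma_{a',b'}\| .$$

Like the interpolation between topologies in [4], the proof moves observations along a path. Here the cost of each move is a commutator of $2\times2$ matrices, and these costs are bounded by the corresponding terms on the right.

### 3.2 Subadditivity over triples

The next theorem is our main result. It is proved in Appendix A.2.

**Theorem 3.2.** *There is an absolute constant $K$ such that, for all $n\ge3$ and all $P,Q\in\mathcal M_2$ on the same observed variables,*

$$\|P-Q\|\le K\sum_{S\subset V,\ |S|=3}\|P_S-Q_S\| . \tag{3.1}$$

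The constant does not depend on the trees, the parameters, or the numbers of observed states. For Ising models without external fields whose pairwise correlations differ by at most $\epsilon$, every summand is at most $3\epsilon$. This gives the bound $O(n^3\epsilon)$ stated in the introduction.

The proof does not compare the parameters of $P$ and $Q$, which may be far apart. It couples the two distributions from the leaves upward along the tree of $Q$. For each subtree, it records the probability that the coupling fails and the disagreement between the two predictions of the remaining variables. A weighted sum of these quantities is subadditive when two subtrees are joined, apart from an error charged to the triples that meet at the joining vertex.

### 3.3 A finite sample bound without separation

Let $\hat P_S$ be the empirical table of $S$ from $N$ independent observations. For $\eta\in(0,1)$, define

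$$\tau_N=\binom n3\frac{d_{max}^{3/2}+\sqrt{2\log(1/\eta)}}{\sqrt N},\qquad 
\widehat{\mathcal C}=\Big\{Q\in\mathcal M_2:\sum_{|S|=3}\|Q_S-\hat P_S\|\le\tau_N\Big\}.$$

The following theorem is proved in Appendix A.3.

**Theorem 3.3.** *Suppose that $n\ge3$ and the observations have distribution $P\in\mathcal M_2$. With probability at least $1-\eta$, the set $\widehat{\mathcal C}$ contains $P$, and every $Q\in\widehat{\mathcal C}$ satisfies $\|P-Q\|\le2K\tau_N$.*

Choosing any member of $\widehat{\mathcal C}$ therefore gives an estimator based on three-way tables whose error bound holds uniformly over $\mathcal M_2$. We do not give an efficient algorithm for finding such a member.

Membership of a specified model $Q\in\mathcal M_2$ can, however, be checked in polynomial time. This tests $P=Q$ against $\|P-Q\|>\epsilon$ within $\mathcal M_2$ using

$$O\big(n^6(d_{max}^3+\log(1/\eta))/\epsilon^2\big)$$

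observations. The corresponding test in [4] uses $O(n^{10}D^2\log(n/\eta)/\epsilon^2)$ observations and applies to Ising models without external fields.

## 4. LOWER BOUNDS FOR MARGINAL TABLES

For $k<n$, define the amplification factor

$$\mathcal A_r(n,k)=\sup_{P\ne Q}\frac{\|P-Q\|}{\max_{|S|=k}\|P_S-Q_S\|}.$$

The supremum is over all observed state spaces and all $P,Q\in\mathcal M_r$ on $n$ variables. A zero denominator gives the value $\infty$.

### 4.1 Case with two-state latent variables

The extremal example has one topic and $n$ rare words, each occurring with probability of order $1/n$. The next theorem is proved in Appendix B.1.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for every $n\ge5$.*

1. *There are $P,Q\in\mathcal M_2$ on a star with binary leaves, satisfying (A1)–(A4), whose two-way marginals coincide and for which*
$$\|P-Q\|\ge0.16,\qquad \|P_S-Q_S\|=32/n^3\quad\text{whenever } |S|=3 .$$
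2. *We have $\mathcal A_2(n,2)=\infty$ and $c(n/k)^3\le\mathcal A_2(n,k)\le Kn^3$ for $3\le k<n$. In particular, $\mathcal A_2(n,k)$ has order $n^3$ for every fixed $k\ge3$.*
3. *If $\mathcal D$ is squared Hellinger distance or Kullback–Leibler divergence, then $\mathcal D(P,Q)/\sum_{S\subsetneq V}\mathcal D(P_S,Q_S)$ is unbounded over $P,Q\in\mathcal M_2$ with binary leaves.*

By part 1, any valid version of (3.1) with a separate weight for each triple has total weight at least $n^3/200$. Constant weights are thus optimal in total, up to an absolute factor. Part 3 contrasts with fully observed trees, for which Daskalakis and Pan [6] prove subadditivity of squared Hellinger distance over small sets.

### 4.2 Case with three-state latent variables

In [11], latent variables are restricted to two states to avoid repeated eigenvalues in a matrix decomposition. For guarantees without separation, the restriction is necessary for every method based on marginal tables. The following theorem is proved in Appendix B.2.

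**Theorem 4.2.** *For every $n\ge4$, we have $\mathcal A_3(n,n-1)=\infty$. Moreover, there are a tree with $n$ three-state leaves and a number $\delta_n>0$ with the following property. Let $N\ge1$, and let $\hat P$ be any possibly randomized estimator that uses $N$ independent observations only through their $(n-1)$-way empirical tables. Then some $P\in\mathcal M_3$ on this tree, with positive parameters and satisfying (A1)–(A4), has*

$$Pr\big(\|\hat P-P\|>\delta_n\big)\ge1/3 .$$

The full empirical distribution has expected error at most $\sqrt{3^n/N}$ on this class, so the failure is caused by the reduction to marginal tables. The construction follows the parity idea of Mossel and Roch [8], who use four states. The theorem concerns the joint law of all the empirical tables, and so it also covers estimators that exploit correlations between their sampling errors.

## 5. CONCLUSION

With two-state latent variables, three-way marginals determine the observed distribution stably over all trees and all parameters, and the amplification factor has exact order $n^3$. The separation quantities in the spectral guarantees of [11] can therefore be removed when the target is the observed distribution. With three-state latent variables, no estimator based on proper marginal tables has such a uniform guarantee.

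The optimality of $n^3$ concerns the amplification of table errors. It does not imply that the sample size in Theorem 3.3 is optimal.

## APPENDIX A. PROOFS IN SECTION 3

### A.1 Proof of Theorem 3.1

By continuity, we may assume that the model is regular. The law of its latent variables is a product of vertex factors and of edge factors with positive determinants. Conditioning on latent or observed variables changes only the vertex factors. Hence, in every such conditional model, the joint matrix of two adjacent latent variables has nonnegative determinant.

For a nonconstant latent variable $h$ and any latent variable $h'$, it follows that

$$\lambda_{h'|h}:=E[h'\mid h=1]-E[h'\mid h=0]\ge0 .$$

Write $\Delta_{A|h}=P_{A|h=1}-P_{A|h=0}$. Let $\Delta_a$ denote $\Delta_{a|h_a}$ in the original model. In every conditional model, distinct unconditioned leaves $a,b$ satisfy

$$\Delta_{a|h}=\lambda_{h_a|h}\Delta_a,\qquad C_{a,b}=\mathrm{Cov}(h_a,h_b)\,\Delta_a\otimes\Delta_b,\qquad \mathrm{Cov}(h_a,h_b)\ge0. \tag{A.1}$$

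We need three consequences. The first is a standard monotone coupling bound, and the second is an analogue of Newman's inequality for associated variables [9].

**Lemma A.1.** *The following hold for unconditioned leaves in a regular model and in each of its conditional models.*

1. *$\|\Delta_{A|h}\|\le\sum_{a\in A}\|\Delta_{a|h}\|$ for every nonconstant latent variable $h$.*
2. *$\|C_{A,B}\|\le\sum_{a\in A,b\in B}\|C_{a,b}\|$ for disjoint $A,B$.*
3. *If $f$ and $g$ are functions of two distinct leaves outside $A$, then $E[\mathrm{Cov}(f,g\mid x_A)_-]\le\mathrm{Cov}(f,g)_-$.*

*Proof.* For part 1, couple the latent configurations given $h=0$ and $h=1$ monotonically, proceeding outward from $h$. The two values of $h_a$ differ with probability $\lambda_{h_a|h}$. Couple each leaf optimally given its neighbor. The two values of $a$ then differ with probability $\|\Delta_{a|h}\|/2$, and a union bound applies.

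For part 2, use induction on the number of nonconstant latent variables. If there are none, the leaves are independent. Otherwise choose one, say $h$. The law of total covariance gives

$$C_{A,B}=\mathrm{Var}(h)\,\Delta_{A|h}\otimes\Delta_{B|h}+E[C_{A,B|h}].$$

By part 1, the induction hypothesis and (A.1), its norm is at most

$$\sum_{a,b}\Big(\mathrm{Var}(h)\lambda_{h_a|h}\lambda_{h_b|h}+E\,\mathrm{Cov}(h_a,h_b\mid h)\Big)\|\Delta_a\|\|\Delta_b\|=\sum_{a,b}\|C_{a,b}\|.$$

For part 3, let the two leaves be $a,b$. By (A.1), $\mathrm{Cov}(f,g\mid x_A)$ is a fixed multiple of the nonnegative number $\mathrm{Cov}(h_a,h_b\mid x_A)$. Reveal the leaves of $A$ one at a time. Revealing $c$ lowers the expected covariance of $h_a,h_b$ by

$$\lambda_{h_a|h_c}\lambda_{h_b|h_c}\mathrm{Var}(E[h_c\mid x_c])\ge0,$$

computed in the current conditional model, or by zero if $h_c$ is constant. Thus $E\,\mathrm{Cov}(h_a,h_b\mid x_A)\le\mathrm{Cov}(h_a,h_b)$, which proves the claim. □

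We now prove the theorem. By (A.1), $\Gamma_{a',b}=0$ for every $a'\in A$. Since marginalization does not increase the norm, we may add $b$ to $B$. By continuity in $f$ and $g$, we may also assume $C_{f,g}\ne0$. Put $\Sigma=\Gamma/C_{f,g}$.

Let $a,h_1,\dots,h_m,b$ be the path from $a$ to $b$, and let $\phi_l=\mathrm{Var}(h_l)$. Let $A_l$ and $B_l$ be the sets of leaves in $A$ and $B$ whose nearest latent vertex on the path is $h_l$. For $a'\in A_l$ and $b'\in B_k$ with $k\le l$, the Markov property gives

$$\Sigma_{a',b'}=C_{a',b'}-\frac{\phi_l}{\lambda_{h_l|h_k}}\,\Delta_{a'|h_l}\otimes\Delta_{b'|h_k}. \tag{A.2}$$

*Step 1: leaves attached at the same vertex.* Let $\tilde P$ be the distribution of $(x_A,x_B)$ obtained by making $A_l$ and $B_l$ conditionally independent given $h_l$ for every $l$, while keeping their conditional marginals. Telescoping the product over $l$ and using Lemma A.1(2), we get

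$$\|P_{A\cup B}-\tilde P\|\le\sum_lE\|C_{A_l,B_l|h_l}\|\le\sum_l\sum_{a'\in A_l,\,b'\in B_l}E\|C_{a',b'|h_l}\|.$$

By (A.1), the two values of $C_{a',b'|h_l}$ are nonnegative multiples of one array. By (A.2), their expectation is $\Sigma_{a',b'}$. Therefore

$$\|P_{A\cup B}-\tilde P\|\le\sum_l\sum_{a'\in A_l,\,b'\in B_l}\|\Sigma_{a',b'}\|. \tag{A.3}$$

*Step 2: an interpolation along the path.* Let $\pi$ be the row vector of probabilities of $h_1$. Let $M_l$ be the row-stochastic transition matrix from $h_l$ to $h_{l+1}$, with $M_m$ the identity. Define the diagonal matrices

$$F_l=\mathrm{diag}\big(Pr(x_{A_l}\mid h_l=j)\big)_{j=0,1},\qquad G_l=\mathrm{diag}\big(Pr(x_{B_l}\mid h_l=j)\big)_{j=0,1},$$

and let $F_{m+1}$ be the identity. For $1\le l\le m+1$, put

$$\alpha_l=\pi F_1M_1\cdots F_{l-1}M_{l-1},\qquad U_l=(M_1\cdots M_{l-1})^{-1}G_1M_1\cdots G_{l-1}M_{l-1}.$$

Define column vectors by $\beta_{m+1}=(1,1)^T$ and $\beta_l=G_lM_lF_{l+1}\beta_{l+1}$. The arrays $J_l=\alpha_lU_lF_l\beta_l$ satisfy

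$$J_1=\tilde P,\qquad J_l-J_{l+1}=\alpha_l(U_lF_l-F_lU_l)\beta_l .$$

We next identify $J_{m+1}$. The entries of $\alpha_{m+1}$ are $Pr(x_A,h_m=j)$. Also $Pr(x_B\mid h_1)=P_B+(h_1-Eh_1)\Delta_{B|h_1}$. The matrix $(M_1\cdots M_{m-1})^{-1}$ fixes constants and maps the function $h_1-Eh_1$ to $(h_m-Eh_m)/\lambda_{h_m|h_1}$. Hence

$$J_{m+1}=P_A\otimes P_B+\frac{\phi_m}{\lambda_{h_m|h_1}}\Delta_{A|h_m}\otimes\Delta_{B|h_1}
=P_A\otimes P_B+\frac{C_{A,g}\otimes C_{f,B}}{C_{f,g}}.$$

In particular, $\Sigma_{A,B}=P_{A\cup B}-J_{m+1}$.

*Step 3: the commutators.* The factors $\alpha_l,U_l,F_l,\beta_l$ depend on disjoint sets of observed variables. The $j$th entry of $\alpha_l$ has norm $Pr(h_l=j)$, and each entry of $\beta_l$ has norm one. Since $F_l$ is diagonal,

$$\|J_l-J_{l+1}\|\le\|\Delta_{A_l|h_l}\|\Big(Pr(h_l=0)\|(U_l)_{01}\|+Pr(h_l=1)\|(U_l)_{10}\|\Big). \tag{A.4}$$

The right side vanishes for $l=1$. For $l\ge2$, write $W=M_1\cdots M_{l-1}$ and $B_{<l}=B_1\cup\dots\cup B_{l-1}$. Then

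$$(WU_l)_{ij}=W_{ij}\,Pr(x_{B_{<l}}\mid h_1=i,h_l=j).$$

Inverting $W$ gives

$$(U_l)_{01}=-\frac{W_{01}W_{11}}{\det W}\Delta^{(1)}_{B_{<l}|h_1},\qquad (U_l)_{10}=\frac{W_{00}W_{10}}{\det W}\Delta^{(0)}_{B_{<l}|h_1},$$

where the superscript $(j)$ denotes conditioning on $h_l=j$. By Lemma A.1(1), the norm of each of these entries is at most the sum of the norms of its one-leaf marginals.

Let $b'\in B_k$ with $k<l$. Put $L=M_k\cdots M_{l-1}$ and $\lambda=\det L=\lambda_{h_l|h_k}$. The marginal of $U_l$ on $b'$ is $L^{-1}\mathrm{diag}(Pr(x_{b'}\mid h_k=j))L$. Its off-diagonal entries have norms

$$L_{01}L_{11}\|\Delta_{b'|h_k}\|/\lambda\quad\text{and}\quad L_{00}L_{10}\|\Delta_{b'|h_k}\|/\lambda .$$

Because the rows of $L$ sum to one,

$$Pr(h_l=0)L_{01}L_{11}+Pr(h_l=1)L_{00}L_{10}=\sum_iPr(h_k=i)L_{i0}L_{i1}=\phi_l-\lambda^2\phi_k .$$

For $a'\in A_l$, we have $C_{a',b'}=\lambda\phi_k\Delta_{a'|h_l}\otimes\Delta_{b'|h_k}$. Thus (A.2) gives

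$$\|\Sigma_{a',b'}\|=\frac{\phi_l-\lambda^2\phi_k}{\lambda}\|\Delta_{a'|h_l}\|\|\Delta_{b'|h_k}\| .$$

Applying Lemma A.1(1) also to the first factor in (A.4), we conclude that

$$\|J_l-J_{l+1}\|\le\sum_{a'\in A_l,\,b'\in B_{<l}}\|\Sigma_{a',b'}\| .$$

Sum over $l$, add (A.3), and multiply by $|C_{f,g}|$. No pair $(a',b')$ occurs twice, so Theorem 3.1 follows. □

### A.2 Proof of Theorem 3.2

Throughout this subsection, $\lesssim$ and $O(\cdot)$ hide absolute constants. Put $\epsilon_S=\|P_S-Q_S\|$. For disjoint nonempty $A,B$, define

$$\epsilon(A,B)=\sum_{a\in A,b\in B}\epsilon_{ab},\qquad \kappa(A,B)=\sum_{a\in A,b\in B}\|C^Q_{a,b}\| .$$

Note that $\epsilon_S$ increases with $S$ and that $\|C^P_{a,b}-C^Q_{a,b}\|\le3\epsilon_{ab}$. We prove by induction on $n$ that

$$\|P-Q\|\le K_0\sum_{1\le|S|\le3}\epsilon_S \tag{A.5}$$

for an absolute constant $K_0\ge5$. A triple has seven nonempty subsets, so this gives (3.1) with $K=7K_0$.

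The cases $n\le3$ are trivial. For $n\ge4$, we may assume by continuity that both models are regular and that all latent degrees in the tree of $Q$ equal three. From now on, edges and latent variables belong to the tree of $Q$. A *clade* is the set of leaves on one side of an edge. For a clade $A$, put

$$\gamma_A=\epsilon(A,A^c)/\kappa(A,A^c).$$

If some $\gamma_A>1$, Lemma A.1(2) gives $\|C^Q_{A,A^c}\|\le\epsilon(A,A^c)$ and $\|C^P_{A,A^c}\|\le4\epsilon(A,A^c)$. Hence

$$\|P-Q\|\le\epsilon_A+\epsilon_{A^c}+5\epsilon(A,A^c),$$

and the induction hypothesis proves (A.5). We may therefore assume that **$\gamma_A\le1$ for every clade**. In this case we prove (A.5) directly, without the induction hypothesis.

Let $f_a$ be the sign of $\Delta_a^Q$, viewed as a function of $x_a$. Put

$$y_a=f_a-E_Pf_a,\qquad Y_A=\sum_{a\in A}y_a .$$

By (A.1), $\mathrm{Cov}_Q(f_a,f_b)=\|C^Q_{a,b}\|$. Covariance arrays without a superscript now refer to $P$. Lemma A.1(2) gives

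$$\begin{gathered}\|C_{A,B}\|,\ \|C_{A,Y_B}\|,\ \|C_{Y_A,B}\|\le\kappa(A,B)+3\epsilon(A,B),\\ |C_{Y_A,Y_B}-\kappa(A,B)|\le3\epsilon(A,B).\end{gathered} \tag{A.6}$$

For a clade $A$, define $w_A=C_{A,Y_{A^c}}/\kappa(A,A^c)$. Then $\|w_A\|\le4$. The next lemma shows that $P$ has approximately rank-one covariance across each edge of the tree of $Q$.

**Lemma A.2.** *Let $A$ be a clade and let $B\subset A^c$ be nonempty. Write $\epsilon=\epsilon(A,B)$ and $\kappa=\kappa(A,B)$. Then*

$$\|C_{A,Y_B}-\kappa w_A\|\lesssim\epsilon+\gamma_A\kappa. \tag{A.7}$$

*If $\mathcal L$ is a linear map on arrays indexed by $x_B$ with $\|\mathcal L\nu\|\le4\|\nu\|$, applied separately for each $x_A$, then*

$$\|\mathcal LC_{A,B}-w_A\otimes\mathcal LC_{Y_A,B}\|\lesssim\epsilon+\gamma_A\|\mathcal LC_{Y_A,B}\|. \tag{A.8}$$

*Proof.* Suppose that $B\subset B'\subset A^c$ and that $\epsilon'=\epsilon(A,B')$ is at most $\kappa'=\kappa(A,B')$. Apply Theorem 3.1 to $P$ with $f=f_a$ and $g=f_b$, and sum over $a\in A$ and $b\in B'$. Each minor on its right side vanishes under $Q$, because one latent variable separates $A$ from $A^c$. Comparing the two products in each minor with their values under $Q$, we obtain

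$$\|C_{Y_A,Y_{B'}}C_{A,B}-C_{A,Y_{B'}}\otimes C_{Y_A,B}\|\le2\big[(\kappa+3\epsilon)(\kappa'+3\epsilon')-\kappa\kappa'\big].$$

By (A.6), replacing $C_{Y_A,Y_{B'}}$ by $\kappa'$ costs at most $3\epsilon'(\kappa+3\epsilon)$. Thus

$$\Big\|C_{A,B}-\frac{C_{A,Y_{B'}}}{\kappa'}\otimes C_{Y_A,B}\Big\|\lesssim\epsilon+\frac{\epsilon'}{\kappa'}\kappa. \tag{A.9}$$

Use (A.9) with $B'=A^c$ and a single leaf $b$ in place of $B$. Sum against $f_b$, add over $b\in B$, and apply (A.6). This proves (A.7).

If $\kappa\le\epsilon$, then (A.8) follows from (A.9) with $B'=A^c$. Otherwise, take $B'=B$ in (A.9), which gives an error $O(\epsilon)$. By (A.7),

$$\|C_{A,Y_B}/\kappa-w_A\|\lesssim\epsilon/\kappa+\gamma_A .$$

Since $\|\mathcal LC_{Y_A,B}\|\le16\kappa$, replacing $C_{A,Y_B}/\kappa$ by $w_A$ after applying $\mathcal L$ proves (A.8). □

*Notation at a latent vertex.* Fix a latent variable $h$ and let $z=(h-E_Qh)/\sqrt{\mathrm{Var}_Q(h)}$. Its values $z_0<0<z_1$ satisfy $z_0z_1=-1$. Put

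$$I=[z_0,z_1],\qquad s=z_0+z_1=E_Qz^3,\qquad t=z_1-z_0=\mathrm{Var}_Q(h)^{-1/2}.$$

For $x,y\in I$, we have $s-x\in I$, $|x|\le t$ and $1+xy\ge0$. Also $|s|\le t$. Define

$$\mu_a=E_Q[f_az]=\|\Delta^Q_{a|h}\|/t\in(0,2/t].$$

If $a,b,c$ lie in three different branches at $h$, conditional independence under $Q$ gives

$$\|C^Q_{a,b}\|=\mu_a\mu_b,\quad E_P[y_ay_b]=\mu_a\mu_b+O(\epsilon_{ab}),\quad E_P[y_ay_by_c]=s\mu_a\mu_b\mu_c+O(\epsilon_{abc}). \tag{A.10}$$

The last two statements use that central moments are fixed polynomials in the expectations of functions bounded by one.

We consider partitions $V=A_1\cup A_2\cup A_3$ of two kinds. In the *vertex case*, the parts are the three branches at $h$. In the *edge case*, $A_1,A_2$ are the two sides of an edge at $h$ and $A_3=\emptyset$. We abbreviate subscripts $A_i$ to $i$, and put $m_i=\sum_{a\in A_i}\mu_a$. For $i=1,2$, define

$$u_i=E_Q[z\mid x_i],\qquad v_i=\frac{E_P[Y_{A_i^c}\mid x_i]}{m_1+m_2+m_3-m_i}.$$

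Let $\bar v_i$ be the point of $I$ nearest to $v_i$. We have $P_iv_i=m_iw_i$. Together with Lemma A.1(1), this gives

$$E_Qu_i=E_Pv_i=0,\qquad E_Q|u_i|\le m_i,\qquad E_P|v_i|\le4m_i. \tag{A.11}$$

Put $A=A_1\cup A_2$, $Z^P=P_A/(P_1P_2)$ and $Z^Q=Q_A/(Q_1Q_2)$. Since $Q(x_i\mid h)=Q_i(x_i)(1+u_iz)$,

$$Z^Q=1+u_1u_2,\qquad u:=E_Q[z\mid x_1,x_2]=\frac{u_1+u_2+su_1u_2}{1+u_1u_2}. \tag{A.12}$$

This is the belief propagation update [10] in standardized coordinates. By regularity, $u_1,u_2,u$ lie in the interior of $I$.

For $i\in\{1,2\}$ and a nonempty $A_j$ with $j\ne i$, put $\delta_{ij}=\epsilon(A_i,A_j)+\gamma_im_im_j$. In the vertex case, also put

$$v=E_P[Y_3\mid x_1,x_2]/m_3,\qquad \mathcal E_h=\sum_{a\in A_1,\,b\in A_2,\,c\in A_3}\epsilon_{abc}.$$

For $\{i,j,k\}=\{1,2,3\}$, we then have

$$\gamma_im_im_j=\frac{m_j}{m_j+m_k}\big(\epsilon(A_i,A_j)+\epsilon(A_i,A_k)\big).$$

The bounds $tm_k\le2|A_k|$ and $|A_k|\epsilon(A_i,A_j)\le\mathcal E_h$ hold for all permutations of the indices. They give

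$$(1+tm_k)\delta_{ij}\le9\mathcal E_h. \tag{A.13}$$

The next lemma shows that $P$ approximately obeys the update (A.12). We write $\mathbb E$ for expectation under $P_1\otimes P_2$.

**Lemma A.3.** *In both cases,*

$$\mathbb E|Z^P-1-v_1v_2|\lesssim\delta_{12}+\delta_{21}. \tag{A.14}$$

*In the vertex case, for $i\in\{1,2\}$ and $\{i,j,k\}=\{1,2,3\}$,*

$$m_3\,\mathbb E|Z^Pv-v_1-v_2-sv_1v_2|\lesssim\mathcal E_h, \tag{A.15}$$

$$t\,m_jm_k\,E_P|v_i-\bar v_i|\lesssim\mathcal E_h. \tag{A.16}$$

*Proof.* Inequality (A.7) reads

$$E_P\big|E_P[Y_j\mid x_i]-m_jv_i\big|\lesssim\delta_{ij}. \tag{A.17}$$

By (A.6) and (A.8) with $\mathcal L$ the identity, $C_{A_1,A_2}$ is within $O(\delta_{12})$ of $w_1\otimes C_{Y_1,A_2}$. By (A.17), the latter is within $O(\delta_{21})$ of $P_1v_1\otimes P_2v_2$. This proves (A.14).

Now consider the vertex case. For $b\in A_j$ and $c\in A_k$, apply (A.8) to the clade $A_i$ and $B=\{b,c\}$, with $\mathcal L$ summing against $y_by_c$. Then $\mathcal LC_{Y_i,B}=E_P[Y_iy_by_c]$. Using (A.10), we obtain

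$$E_P\big|E_P[y_by_c\mid x_i]-\mu_b\mu_c(1+sv_i)\big|\lesssim\sum_{a\in A_i}\epsilon_{abc}+\gamma_itm_i\mu_b\mu_c .$$

Hence, by (A.13),

$$\sum_{b\in A_j,\,c\in A_k}E_P\big|E_P[y_by_c\mid x_i]-\mu_b\mu_c(1+sv_i)\big|\lesssim\mathcal E_h. \tag{A.18}$$

To prove (A.15), fix $c\in A_3$. Apply (A.8) to the clade $A_1$ and $B=A_2\cup\{c\}$, with $\mathcal L$ summing out $x_c$ against $y_c$. The array $\mathcal LC_{Y_1,B}$ is $\nu_c=P_2E_P[Y_1y_c\mid x_2]$. By (A.18),

$$\sum_c\|\nu_c-m_1\mu_cP_2(1+sv_2)\|\lesssim\mathcal E_h .$$

The errors in (A.8), summed over $c$, are therefore at most a constant times

$$\sum_c\epsilon(A_1,A_2\cup\{c\})+\gamma_1\big(m_1m_3(1+tm_2)+\mathcal E_h\big)\lesssim\mathcal E_h,$$

where we used (A.11) and (A.13). It follows that

$$\mathbb E\big|m_3Z^Pv-E_P[Y_3\mid x_2]-m_3v_1(1+sv_2)\big|\lesssim\mathcal E_h .$$

Now (A.17) and (A.13) give (A.15).

To prove (A.16), put $p=E_P[Y_j\mid x_i]/m_j$ and $q=E_P[Y_k\mid x_i]/m_k$. Then $v_i$ is a convex combination of $p$ and $q$. We claim that

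$$t|v_i-\bar v_i|\le(pq-1-sv_i)_++2t|p-q|. \tag{A.19}$$

If the segment between $p$ and $q$ meets $I$, then $|v_i-\bar v_i|\le|p-q|$. Otherwise $p$ and $q$ have the same sign, and we may assume $|q|\le|p|$. Then

$$pq-1-sv_i\ge(q-z_0)(q-z_1)-t|p-q|\ge t\,\mathrm{dist}(q,I)-t|p-q|,$$

which proves the claim.

By (A.17) and (A.13), $tm_jm_kE_P|p-q|\lesssim\mathcal E_h$. Furthermore,

$$m_jm_k(pq-1-sv_i)=\big(E_P[Y_jY_k\mid x_i]-m_jm_k(1+sv_i)\big)-\sum_{b\in A_j,c\in A_k}\mathrm{Cov}_P(f_b,f_c\mid x_i).$$

The first term is controlled by (A.18). Since $\mathrm{Cov}_Q(f_b,f_c)\ge0$, Lemma A.1(3) applied to $P$ gives $E_P[\mathrm{Cov}_P(f_b,f_c\mid x_i)_-]\le3\epsilon_{bc}$. Thus $m_jm_kE_P(pq-1-sv_i)_+\lesssim\mathcal E_h$, and (A.19) proves (A.16). □

The following algebraic inequality prevents errors from growing with the depth of the tree.

**Lemma A.4.** *For $\xi_1,\xi_2\in I$, put $\bar Z=1+\xi_1\xi_2$. Then*

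$$\begin{aligned}\frac{Z^Q}{\max(Z^Q,\bar Z)}\,&|\xi_1+\xi_2+s\xi_1\xi_2-u\bar Z|\\&\le|\xi_1-u_1|\big(1+(s-\xi_1)u_2\big)+|\xi_2-u_2|\big(1+(s-u_2)\xi_1\big),\end{aligned}$$

*and both factors in large parentheses are nonnegative.*

*Proof.* Nonnegativity follows from $s-\xi_1,\,s-u_2\in I$. By continuity, assume that $\xi_1,\xi_2$ are interior points of $I$. Put

$$x\star y=\frac{x+y+sxy}{1+xy},\qquad \chi(x)=1+sx-x^2.$$

The function $\chi$ is nonnegative on $I$. Direct calculation gives

$$x\star y-x'\star y=\frac{(x-x')\chi(y)}{(1+xy)(1+x'y)},\qquad \chi(y)=(1+x'y)\big(1+(s-x')y\big)-y^2\chi(x').$$

So, for interior points $x,x',y$,

$$(1+xy)|x\star y-x'\star y|\le|x-x'|\big(1+(s-x')y\big).$$

The left side of the lemma equals $\min(Z^Q,\bar Z)\,|\xi_1\star\xi_2-u_1\star u_2|$. Insert the intermediate value $\xi_1\star u_2$, and use the last inequality with $(x,x',y)=(u_1,\xi_1,u_2)$ and $(\xi_2,u_2,\xi_1)$. □

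*Construction of the coupling.* Root the tree of $Q$ at a leaf $o$. For every clade $A$ not containing $o$, and for $A=\{o\}$, we construct an array $R_A$ with $0\le R_A\le\min(P_A,Q_A)$. For a single leaf, take $R_a=\min(P_a,Q_a)$. When $A=A_1\cup A_2$ is formed at a vertex $h$, put

$$\bar Z=1+\bar v_1\bar v_2,\qquad Z^*=\max(Z^P,Z^Q,\bar Z),\qquad R_A=R_1R_2\frac{Z^PZ^Q}{Z^*}. \tag{A.20}$$

The required bounds on $R_A$ follow by induction. Define

$$\psi_A^P(x_A)=\sum_{b\notin A}\big(E_P[f_b\mid x_A]-E_Pf_b\big),$$

define $\psi_A^Q$ in the same way, and set

$$\Psi(A)=1-\|R_A\|+8\sum_{x_A}R_A\,|\psi^P_A-\psi^Q_A| .$$

**Lemma A.5.** *For every leaf $a$, we have $\Psi(a)\lesssim\sum_{b\ne a}\epsilon_{ab}$. If $A=A_1\cup A_2$ is formed at $h$, then*

$$\Psi(A)\le\Psi(A_1)+\Psi(A_2)+O(\mathcal E_h).$$

*Proof.* For a leaf, $1-\|R_a\|=\epsilon_a/2$. The contribution of each $b\ne a$ to $\sum R_a|\psi_a^P-\psi_a^Q|$ is at most $\|C^P_{a,b}-C^Q_{a,b}\|+2\epsilon_a\le5\epsilon_{ab}$. This proves the first statement.

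For the second, put $e_i=\sum R_i|v_i-u_i|$ and $e=\sum R_A|v-u|$. The last terms of $\Psi(A_1)$, $\Psi(A_2)$ and $\Psi(A)$ are, respectively,

$$8(m_2+m_3)e_1,\qquad 8(m_1+m_3)e_2,\qquad 8m_3e .$$

We first bound the lost mass, which equals

$$1-\|R_A\|=\sum(Q_1Q_2-R_1R_2)Z^Q+\sum R_1R_2Z^Q(1-Z^P/Z^*).$$

We have $Q_1Q_2-R_1R_2\le(Q_1-R_1)Q_2+Q_1(Q_2-R_2)$, and $Z^Q$ averages to one over either coordinate under $Q_i$. So the first sum is at most $(1-\|R_1\|)+(1-\|R_2\|)$. In the second sum,

$$\begin{aligned}Z^Q(1-Z^P/Z^*)&\le|Z^P-Z^Q|+|\bar Z-Z^Q|\\&\le|Z^P-1-v_1v_2|+2|v_1-u_1||u_2|+2|v_1||v_2-u_2|.\end{aligned}$$

Here we used $|\bar v_i|\le|v_i|$ and $|\bar v_i-u_i|\le|v_i-u_i|$. By (A.11) and (A.14),

$$1-\|R_A\|\le(1-\|R_1\|)+(1-\|R_2\|)+8m_2e_1+8m_1e_2+O(\delta_{12}+\delta_{21}). \tag{A.21}$$

We next bound $e$. Define $\rho$ by

$$Z^P(v-u)=(v_1-\bar v_1)+(v_2-\bar v_2)+(\bar v_1+\bar v_2+s\bar v_1\bar v_2-u\bar Z)+\rho. \tag{A.22}$$

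Since $|u|\le t$ and $|s-u|\le t$,

$$|\rho|\le|Z^Pv-v_1-v_2-sv_1v_2|+t|Z^P-1-v_1v_2|+t|v_1-\bar v_1||v_2|+t|v_1||v_2-\bar v_2| .$$

Lemma A.3, (A.11) and (A.13) show that $m_3\mathbb E|\rho|\lesssim\mathcal E_h$.

Take absolute values in (A.22), multiply by $R_1R_2Z^Q/Z^*$, and sum. Apply Lemma A.4 with $\xi_i=\bar v_i$. Its two nonnegative factors satisfy, by (A.11),

$$\sum_{x_2}R_2\big(1+(s-\bar v_1)u_2\big)\le1,\qquad \sum_{x_1}R_1\big(1+(s-u_2)\bar v_1\big)\le1+tE_P|v_1-\bar v_1| .$$

Since $u_i\in I$, we also have $|v_i-\bar v_i|+|\bar v_i-u_i|=|v_i-u_i|$. Therefore

$$e\le e_1+e_2+te_2E_P|v_1-\bar v_1|+\mathbb E|\rho| .$$

By (A.11), $e_2\le5m_2$. Hence (A.16) gives

$$m_3e\le m_3(e_1+e_2)+O(\mathcal E_h).$$

Add eight times this inequality to (A.21), and use (A.13). □

We can now finish the proof. Every triple of leaves lies in three different branches at exactly one latent vertex. Thus $\sum_h\mathcal E_h=\sum_{|S|=3}\epsilon_S$, and Lemma A.5 gives

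$$\Psi(V\setminus o)+\Psi(o)\lesssim\sum_{2\le|S|\le3}\epsilon_S .$$

Finally, use the edge case with $A_1=V\setminus o$, $A_2=\{o\}$ and $h=h_o$, and define $R_V$ by (A.20). The derivation of (A.21) used only (A.11), (A.12) and (A.14), which hold in this case. Here $m_3=0$ and $\delta_{12}=\delta_{21}=2\epsilon(A_1,A_2)$. Since $R_V\le\min(P,Q)$,

$$\tfrac12\|P-Q\|\le1-\|R_V\|\le\Psi(V\setminus o)+\Psi(o)+O\big(\epsilon(A_1,A_2)\big).$$

This proves (A.5) and Theorem 3.2. □

### A.3 Proof of Theorem 3.3

Put $X=\sum_{|S|=3}\|\hat P_S-P_S\|$. By the Cauchy–Schwarz inequality, $EX\le\binom n3\sqrt{d_{max}^3/N}$. Changing one observation changes $X$ by at most $b=2\binom n3/N$. The bounded differences inequality [7] states that

$$Pr(X>EX+x)\le\exp\big(-2x^2/(Nb^2)\big).$$

Hence $X\le\tau_N$ with probability at least $1-\eta$. On this event $P\in\widehat{\mathcal C}$, and every $Q\in\widehat{\mathcal C}$ has $\sum_{|S|=3}\|P_S-Q_S\|\le2\tau_N$. Theorem 3.2 completes the proof. □

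## APPENDIX B. PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

We use the standard device of matching the moments of two mixing distributions. Given a two-valued latent variable $\Lambda$, let the leaves be independent Bernoulli variables with mean $\Lambda/n$. Under $P$, let $\Lambda$ equal $1$ or $4$ with probabilities $2/3$ and $1/3$. Under $Q$, let it equal $0$ or $3$ with probabilities $1/3$ and $2/3$. For $n\ge5$, both models satisfy (A1)–(A4).

The first three moments of $\Lambda$ are $(2,6,22)$ under $P$ and $(2,6,18)$ under $Q$. Each $k$-way marginal has the form

$$E\Big[\Big((1,0)+\frac\Lambda n(-1,1)\Big)^{\otimes k}\Big].$$

So the two-way marginals agree, and the three-way marginals differ in norm by $4\cdot2^3/n^3$. The probability that all leaves are zero is at least $1/3$ under $Q$. Under $P$, it is at most $\frac23e^{-1}+\frac13e^{-4}<0.252$. This proves part 1.

For $|S|=k$, expanding the tensor power gives

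$$\|P_S-Q_S\|\le\sum_{j=3}^k\binom kj\Big(\frac8n\Big)^j\le e^8\Big(\frac kn\Big)^3 .$$

Together with part 1 and Theorem 3.2, this proves part 2.

For part 3, let $Q$ be the law of $n$ independent Bernoulli variables with mean $p$. Let $P$ be the mixture of $Q$, with weight $1-p^n$, and the point mass at $(1,\dots,1)$, with weight $p^n$. Both belong to $\mathcal M_2$. Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $H^2\le KL\le\chi^2$. The cell $(1,\dots,1)$ gives

$$H^2(P,Q)\ge p^n\big(\sqrt{2-p^n}-1\big)^2 .$$

For $|S|<n$, we have $\chi^2(P_S,Q_S)=p^{2n}(p^{-|S|}-1)\le p^{n+1}$. Letting $p\to0$ proves the claim. □

### B.2 Proof of Theorem 4.2

*Step 1: two models with equal proper marginals.* All variables take values in $\{-1,0,1\}$. The latent variables form a path $h_2,\dots,h_{n-1}$, with $h_2$ uniform. Attach $x_j$ to $h_j$ for $2\le j\le n-1$. Also attach $x_1$ to $h_2$ and $x_n$ to $h_{n-1}$.

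Put $\zeta(x)=3x^2-2$, so that

$$\sum_x\zeta(x)=\sum_xx\zeta(x)=0,\qquad\sum_xx^2\zeta(x)=2. \tag{B.1}$$

Fix $0<\delta\le1/3$. The probability that a child has state $y$, given that its parent has state $x$, is

$$\begin{cases}\frac13(1+xy/3)&\text{for }x_1,\dots,x_{n-1},\\[2pt] \frac13(1+\zeta(x)y/3)&\text{for }h_3,\dots,h_{n-1},\\[2pt] \frac13(1\pm\delta\zeta(x)y)&\text{for }x_n.\end{cases}$$

The two signs define distributions $P^+$ and $P^-$. All transition probabilities are at least $1/9$, so all observed cells have probability at least $9^{-n}$.

Let $G_j(x_1,\dots,x_j)=\sum_y\zeta(y)Pr(x_1,\dots,x_j,h_j=y)$. By (B.1),

$$G_2=\tfrac2{243}x_1x_2,\qquad G_{j+1}=\tfrac2{81}x_{j+1}G_j\quad(2\le j\le n-2).$$

Consequently,

$$P^+-P^-=\tfrac23\delta x_nG_{n-1}=c_n\delta\,x_1x_2\cdots x_n \tag{B.2}$$

for some $c_n>0$ depending only on $n$. Summing over any coordinate gives zero. Hence $\mathcal A_3(n,n-1)=\infty$.

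*Step 2: the joint law of the empirical tables.* Let $\Phi(x)$ list the cell indicators of all $(n-1)$-way tables for one observation $x$. Let $\nu_\pm$ be its law under $P^\pm$. The table counts of $N$ observations have the convolution law $\nu_\pm^{*N}$. We claim that

$$\|\nu_+^{*N}-\nu_-^{*N}\|=O_n(\delta)\quad\text{uniformly in }N. \tag{B.3}$$

Let $g_1,\dots,g_\ell$ be a basis of the lattice generated by the differences $\Phi(x)-\Phi(x')$. Let $\nabla_i$ be the point mass at $g_i$ minus the point mass at zero.

Add a fixed observation $x$ to $L$ independent observations from $P^\pm$. The resulting vector of full cell counts has density $N_x/((L+1)P^\pm(x))$ with respect to the multinomial law of $L+1$ observations, where $N_x$ is the count of $x$. By the binomial variance formula, the two laws differ in norm by at most $((L+1)P^\pm(x))^{-1/2}$.

Translating $\nu_\pm^{*L}$ by any $\Phi(x)-\Phi(x')$ therefore changes it by $O_n((L+1)^{-1/2})$. Each $g_i$ is a fixed integer combination of these differences, so

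$$\|\nabla_i*\nu_\pm^{*L}\|=O_n\big((L+1)^{-1/2}\big).$$

Splitting the convolution power into two nearly equal parts gives

$$\|\nabla_i*\nabla_j*\nu_\pm^{*L}\|=O_n\big((L+1)^{-1}\big). \tag{B.4}$$

By (B.2), $\nu_+-\nu_-=\delta\omega$, where $\omega$ depends only on $n$ and has zero total mass and zero first moment. After a translation, $\omega$ is supported on nonnegative integer combinations of the $g_i$. Its generating polynomial, in variables $T_1,\dots,T_\ell$, then vanishes together with its gradient at $(1,\dots,1)$. By Taylor expansion, this polynomial lies in the ideal generated by the products $(T_i-1)(T_j-1)$. Thus $\omega$ is a fixed finite linear combination of translates of the measures $\nabla_i*\nabla_j$. Now

$$\nu_+^{*N}-\nu_-^{*N}=\delta\sum_{l=0}^{N-1}\omega*\nu_+^{*l}*\nu_-^{*(N-1-l)} .$$

In every summand, one convolution power has exponent at least $\lfloor N/2\rfloor$. By (B.4), each summand has norm $O_n(1/N)$. This proves (B.3).

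*Step 3: passing to full rank.* Fix $\delta$, depending only on $n$, so that the norm in (B.3) is at most $1/3$ for all $N$. Put $\delta_n=\|P^+-P^-\|/4$.

Replace every transition matrix $M$ by $(1-\tau)M+\tau\,\mathrm{Id}$. The determinant is a polynomial in $\tau$ that equals one at $\tau=1$, so it is nonzero for all sufficiently small $\tau>0$. The resulting models $P^\pm_\tau$ have positive parameters and satisfy (A1)–(A4) with $r=3$.

Given $N$, choose $\tau$ so small that $\|P^+_\tau-P^-_\tau\|>2\delta_n$ and the two laws of the empirical tables differ in norm by at most $2/3$. The events $\{\|\hat P-P^\pm_\tau\|\le\delta_n\}$ are disjoint. Their probabilities under the respective models therefore sum to at most $4/3$. One of them is at most $2/3$, which proves the theorem. □
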